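\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{algo}[definition]{Algorithm}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\title{Optimal Max-Min Share Allocations of Identically Ranked Chores:\\ The Polynomial-Time Threshold Is $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal Max-min Share (MmS) allocation of additive chores minimizes the largest ratio between an agent's cost and her share. Aziz, Rauchecker, Schryen and Walsh introduced this concept and gave an approximation scheme for a fixed number of agents. We determine how far their result extends to an arbitrary number of agents who rank the chores in the same order. On such instances it is NP-hard to decide whether the optimal ratio is $3/4$ or $1$. Hence no polynomial-time algorithm achieves a factor below $4/3$ unless $\mathrm{P}=\mathrm{NP}$. We then show that this lower bound is tight: for every fixed $\varepsilon>0$, identically ranked chores admit a deterministic polynomial-time $(4/3+\varepsilon)$-approximation. Both bounds also hold for makespan minimization on unrelated machines that order the jobs identically.
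\end{abstract}

\section{Introduction}

The \emph{Max-min Share (MmS)} is a standard benchmark for dividing indivisible items \cite{Budish}. An agent splits the items into as many bundles as there are agents, and her share is the best she can make the worst bundle. Aziz, Rauchecker, Schryen and Walsh \cite{ARSW} began its study for chores. They showed that the shares cannot always be met simultaneously, and they proposed \emph{optimal MmS allocations}, which achieve the best multiple of the shares that the given instance permits. This multiple can be far below $1$, so the concept also rules out allocations that burden the agents needlessly. For a fixed number of agents they obtained a polynomial-time approximation scheme (PTAS).

We ask what remains of this scheme when the number of agents is part of the input. We study \emph{ordered} instances, in which the agents agree on the ranking of the chores but may disagree arbitrarily on their costs. These instances are central to the theory of MmS. Worst-case guarantees are proved by reducing to them \cite{BL,BK}, and both the non-existence example and the tight round-robin example in \cite{ARSW} are ordered. They also include identical agents, for which a PTAS is known \cite{HS}. They are therefore a natural class on which to hope for a PTAS with any number of agents.

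\paragraph{Contributions}
We show that there is no such PTAS unless $\mathrm{P}=\mathrm{NP}$. Approximating optimal MmS on ordered instances within a factor below $4/3$ is NP-hard (Theorem~\ref{thm:hard}). This holds even if all costs lie in $\{1,2,3,4\}$, all shares are equal, and a single known partition attains every agent's share.

Most of the work goes into showing that $4/3$ is the right constant. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(4/3+\varepsilon)$-approximation for ordered instances with arbitrary non-negative rational costs (Theorem~\ref{thm:alg}). The degree of the polynomial depends on $\varepsilon$. To our knowledge, the best earlier factor for these instances was $2+\varepsilon$, and a PTAS had not been excluded.

The constant arises from a dichotomy (Lemma~\ref{lem:dichotomy}). Take a lottery over an agent's bundles and enlarge her budget by one third. One part of the lottery can then be made to do strictly more work, which pays for the error of rounding it. In the other part, her expensive chores reduce to a binary choice that can be rounded without error.

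\section{Related Work}

After each agent's costs are divided by her share, optimal MmS for chores becomes makespan minimization on unrelated machines, $R/C_{max}$ \cite{ARSW}. The shares can be approximated by the PTAS of Hochbaum and Shmoys \cite{HS}. The $2$-approximation of Lenstra, Shmoys and Tardos \cite{LST} therefore gives the factor $2+\varepsilon$. The same authors proved that $R/C_{max}$ is NP-hard to approximate below $3/2$, using instances that are not ordered. Our reduction borrows their use of one machine per triple together with filler jobs.

Gupta and Seetharaman \cite{GS} excluded a fully polynomial scheme for the optimal MmS ratio of goods, and they transferred their hardness results on MmS existence to chores. Nguyen and Elbassioni \cite{NE} showed that exact egalitarian allocation of goods is NP-hard under a common ranking of three item types with high multiplicities. The ``ordered instances'' of Khodamoradi et al.\ \cite{KKRS} are a different class, defined by intervals of eligible items.

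Another line of work compares an allocation with the shares themselves. For chores, the ratio $2-1/N$ for $N$ agents \cite{ARSW} was improved to $4/3$ \cite{BK} and eventually to $13/11$ \cite{HSH}. Lin et al.\ \cite{LLTWZ} recently obtained $1+\varepsilon$ in polynomial time for sufficiently many agents. These results do not approximate the optimal ratio, which can be arbitrarily close to $0$ (Example~\ref{ex:small}).

Two of our tools have known antecedents. We relax an allocation to inequalities on prefixes of the ranking, and we round while preserving a sparse set of prefixes. Both devices appear in \cite{LLTWZ}, where they are credited to work of Ezra and Garbuz and of Feige and Grinberg. Rounding of this kind goes back to Karmarkar and Karp \cite{KK} and Bohus \cite{Bohus}. Lemma~\ref{lem:round} combines it with the argument of Beck and Fiala \cite{BF}.

\section{Definitions}

Let $\M=[m]$ be the set of items, let $[N]$ be the set of agents, and let $\Pi_N(\M)$ be the set of allocations, that is, of partitions of $\M$ into $N$ possibly empty bundles. We describe chores by costs, which are negated utilities.

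\begin{definition}
An \textbf{instance} $I=(\M,[N],(u_i)_{i\in[N]})$ has additive cost functions $u_i$ with non-negative rational values. It is \textbf{ordered} if the items are numbered so that $u_i(1)\ge u_i(2)\ge\dots\ge u_i(m)$ for all $i\in[N]$.
\end{definition}

\begin{definition}
Let $I$ be an instance.
\begin{enumerate}
\item The \textbf{share} of agent $i$ is
$\mu_i:=\min_{S\in\Pi_N(\M)}\max_{k\in[N]}u_i(S_k)$.
In terms of utilities, her MmS guarantee is $-\mu_i$.
\item The \textbf{optimal MmS ratio} $\lambda^I$ is the least $\lambda\ge0$ for which some allocation $S$ satisfies $u_i(S_i)\le\lambda\mu_i$ for all $i$.
\item An allocation $S$ is an \textbf{$r$-approximation of optimal MmS} if $u_i(S_i)\le r\lambda^I\mu_i$ for all $i$.
\item The \textbf{makespan} of an allocation $S$ is $\max_i u_i(S_i)$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:small}
Let $N\ge2$. Agent $1$ has cost $1$ for every item. Every other agent has cost $1$ for item $1$ and cost $0$ for the rest. This instance is ordered, and giving agent $1$ only the first item shows that $\lambda^I\le1/\lceil m/N\rceil$.
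\end{example}

\section{Complexity of Optimal MmS Fairness}

We reduce from Numerical 3-Dimensional Matching, which is NP-complete \cite[problem SP16]{GJ}. The input consists of an integer $T$ and three lists $(a_k),(b_k),(c_k)$ of $n$ positive integers each, with total sum $nT$. The question is whether the entries can be split into $n$ triples of sum $T$, each with one entry from each list. We may assume that every entry belongs to some triple of sum $T$, since otherwise the answer is no. In particular, all entries are smaller than $T$.

For each index triple $(k,k',k'')$ with $a_k+b_{k'}+c_{k''}=T$, create an agent with \emph{label} $(a_k,b_{k'},c_{k''})$. Add $n+1$ \emph{padding agents}, one with label $(0,0,T)$ and $n$ with label $(-T,T,T)$. Let $N$ be the total number of agents.

Let $A$, $B$ and $C$ be the multisets obtained from the three lists by adding the first, second and third coordinates of the padding agents. Each has $\nu:=2n+1$ elements, and together they sum to $\nu T$. By our assumption, the multiset of first coordinates of all agents contains $A$. Let $A'$ be what remains of it after $A$ is removed.

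There is one item for each element of $A'$, $B$ and $C$, and that element is the item's \emph{size}. An item costs an agent its base cost if it \emph{fits} her, and one unit more otherwise:
\begin{center}
\begin{tabular}{ccc}
item of size $x$ from & base cost & fits label $(a,b,c)$ if\\ \hline
$A'$ & $3$ & $x\le a$\\
$B$ & $2$ & $x\ge b$\\
$C$ & $1$ & $x\ge c$
\end{tabular}
\end{center}
Call this instance $I$. Its base costs sum to $3(N-\nu)+2\nu+\nu=3N$.

\begin{lemma}\label{lem:shares}
The instance $I$ is ordered, and $\mu_i=4$ for all $i$. One partition attains all these shares.
\end{lemma}

\begin{proof}
List the $A'$-items by decreasing size, then the $B$-items by increasing size, then the $C$-items by increasing size. Within each group, the items that do not fit an agent precede those that do. Her costs are therefore non-increasing.

Every agent has an item that does not fit her. For label $(0,0,T)$ it is the $C$-item of size $c_1$, and for every other label it is the $B$-item of size $0$. Hence $u_i(\M)>3N$ and $\mu_i\ge4$.

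The $B$- and $C$-items of size $T$ fit everybody. There are $n$ of them in $B$ and $n+1$ in $C$, so we can pair the $B$-items with the $C$-items in such a way that every pair contains one. These pairs and the single $A'$-items form $N$ bundles, each of cost at most $4$ for every agent.
\end{proof}

\begin{proposition}\label{prop:reduction}
The instance $I$ has an allocation of makespan at most $3$ if and only if the matching instance has a solution.
\end{proposition}

\begin{proof}
Given a solution, consider its $n$ agents and the padding agents. Give each of them a $B$-item and a $C$-item whose sizes are her second and third coordinates. The first coordinates of the other agents form $A'$, so each of those can take an $A'$-item whose size is her first coordinate. Every agent has cost $3$.

Conversely, suppose that every agent has cost at most $3$. Since the base costs sum to $3N$, every item fits its owner and every bundle has base cost exactly $3$. A bundle with a $B$-item thus consists of that item and one $C$-item. Let $G$ be the set of the $\nu$ agents with such bundles. They hold all the $C$-items, so every other agent holds exactly one $A'$-item.

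Write $(a(i),b(i),c(i))$ for the label of agent $i$. Since all items fit,
\[
\sum_{i\notin G}a(i)\ge\sum A',\qquad \sum_{i\in G}b(i)\le\sum B,\qquad \sum_{i\in G}c(i)\le\sum C .
\]
The first inequality is equivalent to $\sum_{i\in G}a(i)\le\sum A$. Adding this to the other two gives $\nu T\le\nu T$, so all three are equalities. Hence the size of every item equals the corresponding coordinate of its owner. The coordinates of the agents in $G$ therefore form exactly the multisets $A$, $B$ and $C$.

In particular, $n+1$ agents in $G$ have second coordinate $0$ or $T$, and these must be the padding agents. The labels of the remaining $n$ agents in $G$ solve the matching instance.
\end{proof}

\begin{theorem}\label{thm:hard}
It is NP-hard to distinguish $\lambda^I=3/4$ from $\lambda^I=1$, even for ordered instances with costs in $\{1,2,3,4\}$ in which all shares equal $4$ and are attained by a given common partition. Unless $\mathrm{P}=\mathrm{NP}$, neither optimal MmS nor the makespan has a polynomial-time $r$-approximation on ordered instances for any $r<4/3$.
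\end{theorem}

\begin{proof}
The optimal makespan of $I$ is an integer. It is at least $3$ because the base costs sum to $3N$. By Lemma~\ref{lem:shares}, it is at most $4$ and equals $4\lambda^I$. Proposition~\ref{prop:reduction} now gives the first claim. When the optimum is $3$, an $r$-approximation has makespan below $4$, and hence equal to $3$.
\end{proof}

\section{Properties of Ordered Instances}

From now on all instances are ordered. An agent who is willing to do item $j$ can do any later item instead. We may therefore let several agents offer the same item and count the offers in each prefix.

\begin{definition}
An \textbf{offer} is a vector $X\in\mathbb{Q}_{\ge0}^m$. We write
\[
u_i(X):=\sum_{j}X_j\,u_i(j)\qquad\text{and}\qquad X[t]:=X_1+\dots+X_t .
\]
Integral offers are written as multisets. We use a dummy item $m+1$ of cost $0$, and $\{m+1\}$ denotes the zero offer. For $c\ge0$, let $f_i(c)$ be the first item $j\in[m+1]$ with $u_i(j)\le c$.
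\end{definition}

\begin{lemma}\label{lem:offers}
\begin{enumerate}
\item Let $X_1,\dots,X_N$ be integral offers with $\sum_iX_i[t]\ge t$ for all $t\in[m]$. Then we can find in polynomial time an allocation $S$ with $u_i(S_i)\le u_i(X_i)$ for all $i$.
\item Let the offer $Y$ be supported on items that cost agent $i$ at most $\delta$. Then the integral offer $Y'$ defined by $Y'[t]=\lceil Y[t]\rceil$ satisfies $u_i(Y')\le u_i(Y)+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, sort the elements of all offers as $e_1\le e_2\le\cdots$. Then $e_t\le t$ for all $t\in[m]$, and we give item $t$ to the agent who offered $e_t$.

For the second, use $u_i(X)=\sum_{t=1}^mX[t]\,(u_i(t)-u_i(t+1))$. The difference $Y'[t]-Y[t]$ is at most $1$ and vanishes for $t<f_i(\delta)$. The cost therefore grows by at most $u_i(f_i(\delta))\le\delta$.
\end{proof}

The hard instances above make agents choose between one item and two different items. If the two items coincide, a fractional choice can be rounded without violating any integer demand.

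\begin{lemma}\label{lem:greedy}
For each agent $i$ in some set, let $p_i\le q_i$ be items in $[m+1]$, and let $W_i$ be a convex combination of $\{p_i\}$ and $\{q_i,q_i\}$. In polynomial time we can choose $W_i'\in\{\{p_i\},\{q_i,q_i\}\}$ such that
\[
\sum_iW_i'[t]\ge\Big\lfloor\sum_iW_i[t]\Big\rfloor\qquad\text{for all }t\in[m].
\]
\end{lemma}

\begin{proof}
Denote the right side by $b(t)$. For a vector $z$ with entries in $[0,1]$, put
\[
\Psi_z(t):=\sum_i\big(z_i\{p_i\}+(1-z_i)\{q_i,q_i\}\big)[t].
\]
The coefficient of $z_i$ in $\Psi_z(t)$ is $0$ if $t<p_i$, is $1$ if $p_i\le t<q_i$, and is $-1$ if $t\ge q_i$.

Start with the vector $z$ that defines the $W_i$ and with $y=0$. We scan $t=1,\dots,m$ and maintain a $0/1$ vector $y\le z$ such that
\[
\Psi_y(s)\ge b(s)\ \text{ for } s<t,\qquad \Psi_z(s)\ge b(s)\ \text{ for } s\ge t .
\]
If $\Psi_y(t)\ge b(t)$, we move on to $t+1$. Otherwise $\Psi_z(t)-\Psi_y(t)\ge1$ by integrality. The agents with $y_i=0$ and $p_i\le t<q_i$ then have total $z$-value at least $1$. Among them, choose $i$ with the largest $q_i$. Move $z$-value from the others to $i$ until $z_i=1$, and set $y_i:=1$.

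For $s\ge t$, the coefficient of $i$ is at least that of each of the others, so $\Psi_z(s)$ does not decrease. For $s<t$, it is non-negative, so $\Psi_y(s)$ does not decrease. We repeat this step as long as $\Psi_y(t)<b(t)$. Each agent is chosen at most once, and the final $y$ defines the $W_i'$.
\end{proof}

General choices cannot be rounded exactly. The next lemma provides two error bounds at once, and its proof is in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Let $\delta\in(0,1]$ and $\Delta\ge1$, and let $g:[m]\to\{1,2,4,\dots\}$ be non-decreasing. Suppose that each agent has a probability distribution over her own options, with $n$ options in total. Each option $o$ carries four offers $X^1_o,X^2_o,X^3_o,M_o$ such that
\[
\sum_j (X^a_o)_j/g(j)\le\Delta\quad(a=1,2,3),\qquad M_o[m]\le\Delta .
\]
Let a bar denote the expected sum over all agents, and let a hat denote the sum over chosen options. In polynomial time we can choose one option per agent such that, for all $t$ and $a$,
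\[
\big|\hat X^a[t]-\bar X^a[t]\big|\le\delta\bar X^a[t]+\frac{96\Delta}{\delta}\,g(t),\qquad
\big|\hat M[t]-\bar M[t]\big|\le24\Delta\log_2(2n).
\]
\end{lemma}

\section{$(4/3+\varepsilon)$-Approximation for Optimal MmS Fairness (Ordered Chores)}

Fix an integer $h\ge120$ and put $\delta:=1/h$. Until Section~\ref{sec:algorithm}, we consider an ordered instance with the following two properties, where $\ell\ge0$ is a given integer:
\begin{equation}\label{eq:prepared}
\text{every cost exceeds }\delta2^{-\ell},\qquad\text{every cost in }[\delta,1]\text{ is a multiple of }\delta^2 .
\end{equation}
Our goal is to find makespan at most $4/3+3\delta$ whenever makespan at most $1$ is possible. Put $p_i:=f_i(1)$ and
\[
Q:=(h^2+1)^h,\qquad K:=1152h^2,\qquad L:=72h\lceil\log_2(26QN)\rceil .
\]
Thus $Q$ and $K$ are constants, and $L$ is logarithmic in $N$.

\subsection{Patterns and Conflicts}

\begin{definition}
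Fix an agent $i$.
\begin{enumerate}
\item An item is \textbf{tiny}, \textbf{medium} or \textbf{large} for her if its cost is below $\delta$, in $[\delta,1/3]$, or above $1/3$, respectively.
\item A \textbf{landmark} is an item with cost in $[\delta,1]$ that is her first item of that cost. A \textbf{pattern} is a multiset of landmarks of total cost at most $1$. Its large items form its \textbf{head}.
\item An \textbf{option} is a triple $(H,M,Y)$ of offers in which $M$ is integral and supported on medium items, and $Y$ is supported on tiny items. We call $H$ its head and $M+Y$ its \textbf{tail}. It is a \textbf{configuration} if $H+M$ is a pattern with head $H$ and $u_i(H+M+Y)\le1$.
\item Let $H,H'$ be heads of patterns, possibly equal. Let $r$ be the last item of $H'$, or $m+1$ if $H'$ is empty. The pair $(H,H')$ is a \textbf{conflict} if $u_i(H)+u_i(r)\le4/3$.
\end{enumerate}
\end{definition}

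An agent has at most $h^2$ landmarks, and a pattern has at most $h$ elements. She therefore has at most $Q$ patterns. The head of a pattern has at most two elements.

\begin{lemma}\label{lem:dichotomy}
Let a distribution on at most $Q$ configurations of agent $i$ be given. In polynomial time we can compute an item $q_i\in\{p_i,\dots,m+1\}$, a convex combination $W_i$ of $\{p_i\}$ and $\{q_i,q_i\}$, and a distribution on at most $13Q$ options, each marked \textbf{firm} or \textbf{deferred}, such that the following hold. Here $\rho_i$ is the probability of a firm option.
\begin{enumerate}
\item A firm option costs at most $4/3$. Its head is integral and has at most three elements, none before $p_i$.
\item A deferred option has head $W_i$. It costs at most $4/3$ when this head is replaced by either $\{p_i\}$ or $\{q_i,q_i\}$.
\item The expectations of $M$ and $Y$ are unchanged. For every $t$, the expectation of $H[t]$ grows by at least $\frac{\rho_i}{24}\ind{t\ge p_i}$.
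\item If the heads of the given configurations contain no conflict, then $\rho_i=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tail of a configuration is a sum of five possibly empty pieces of cost at most $1/3$ each, with no medium item split. To see this, start with the single medium items and three copies of $Y/3$. Merge two pieces as long as their total cost is at most $1/3$. If six pieces remained, they would form three pairs of total cost above $1$.

\emph{Firm options.} Suppose that configurations $(H,M,Y)$ and $(H',M',Y')$ still have positive probability and that $(H,H')$ is a conflict. Remove the largest possible equal amount $w$ of probability from both. If the two coincide, $w$ is half of the remaining probability. Write $H'=H^-+\{r\}$, with $r$ as in the definition of a conflict. We redistribute the probability $2w$ over thirteen firm options.
\begin{itemize}
\item For each of the two configurations and each of the five pieces of its tail, give probability $w/6$ to the configuration with a second copy of that piece added.
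\item Give probabilities $w/6$, $w/12$ and $w/12$ to the heads $H+\{r\}$, $2H^-$ and $\{p_i\}$, each with an empty tail.
\end{itemize}
All these options cost at most $4/3$. For $H+\{r\}$, this is the definition of a conflict. If $H^-$ is non-empty, then $r$ is large and $u_i(H^-)<2/3$. The other cases are immediate.

Each tail occurs six times in total with weight $w/6$, so the expected tail is unchanged. The expected head changes by
\[
\frac w6\big(H+\{r\}\big)+\frac w{12}\cdot2H^-+\frac w{12}\{p_i\}-\frac w6\big(H+H'\big)=\frac{2w}{24}\{p_i\}.
\]
We repeat this step until no conflict remains. Each step exhausts at least one configuration.

\emph{Deferred options.} If no configuration remains, put $q_i:=p_i$ and $W_i:=\{p_i\}$. Otherwise, every remaining head is non-empty, because the empty head conflicts with itself. Let $r$ be the last item that occurs in a remaining head, and put $\theta:=u_i(r)\in(1/3,1]$ and $q_i:=f_i(1-\theta)$.

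Every remaining head $H$ satisfies $u_i(H)\ge\theta$ and $u_i(H)>4/3-\theta$. Adding these gives $u_i(H)>2/3$. The corresponding tail therefore costs less than $\min\{1/3,\theta-1/3\}$. Together with $\{p_i\}$, it costs less than $4/3$. Together with $\{q_i,q_i\}$, it costs less than
\[
2(1-\theta)+\theta-\tfrac13=\tfrac53-\theta<\tfrac43 .
\]
The item of a one-element head is not before $p_i$. Each item of a two-element head costs at most $1-\theta$, so it is not before $q_i$. Replacing the former heads by $\{p_i\}$ and the latter by $\{q_i,q_i\}$ thus decreases no prefix count. Let $W_i$ be the conditional expectation of the replaced head over the remaining configurations. Turn each remaining $(H,M,Y)$ into the deferred option $(W_i,M,Y)$ with the same probability. All four claims follow.
\end{proof}

\subsection{A Linear Program with Surplus}

We now create the surplus that pays for the additive errors in Lemma~\ref{lem:round}. It comes from two groups of agents. The first has logarithmic size and is read off from the costs. The second depends on an optimal allocation but has constant size. This is why all cases can be enumerated in polynomial time.

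To \emph{select $k$ agents by a key} with values in $[m+1]$ means to take $k$ candidates with the smallest keys. The \emph{threshold} is the largest key taken. If there are fewer than $k$ candidates, we take all of them and the threshold is $m+1$. In either case, selected keys are at most the threshold, and the keys of unselected candidates are at least the threshold. If the threshold is at most $m$, exactly $k$ agents are selected. An agent who has been selected is never a candidate again.

\begin{definition}
The \textbf{reserve} and its \textbf{extra offers} are defined as follows.
\begin{enumerate}
\item Select $L+6hK$ agents by the key $f_i(1/3)$, with threshold $\alpha$. The extra offer of each is $\{\alpha\}$.
\item For $k=0,\dots,\ell$, select $K+12hK$ agents by the key $f_i(\delta2^{-k})$, with threshold $t_k$. The extra offer of each is $2^k\{t_k\}$.
\end{enumerate}
Let $\gamma(t):=\max\{2^k:t_k\le t\}$, where the maximum of the empty set is $0$.
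\end{definition}

Each extra offer costs its owner at most $1/3$. Together they contribute at least
\begin{equation}\label{eq:extra}
(L+6hK)\ind{t\ge\alpha}+(K+12hK)\gamma(t)
\end{equation}
to the prefix $[t]$. For every agent $i$ outside the reserve and every $j\in[m]$,
\begin{equation}\label{eq:outside}
j\text{ medium}\ \Rightarrow\ j\ge\alpha,\qquad
j\text{ tiny}\ \Rightarrow\ \gamma(j)\ge1\ \text{ and }\ \frac1{\gamma(j)}\le2h\,u_i(j).
\end{equation}
Indeed, a medium item satisfies $j\ge f_i(1/3)\ge\alpha$. A tiny item satisfies $j\ge f_i(\delta)\ge t_0$, so $\gamma(j)=2^k$ for some $k$. We have $k<\ell$ because $t_\ell=m+1$ by \eqref{eq:prepared}. Then $j<t_{k+1}\le f_i(\delta2^{-k-1})$, which means that $u_i(j)>\delta/(2\gamma(j))$.

\begin{definition}
A \textbf{guess} consists of
\begin{enumerate}
\item an offer $F_i$ for each reserve agent, equal to one of her patterns plus her extra offer;
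\item at most $6K$ further agents, called \textbf{helpers}, each with an integral offer $F_i$ of at most three elements;
\item two numbers $\tau\le\beta$ in $[m+1]$.
\end{enumerate}
Reserve agents and helpers are \textbf{special}, and all other agents are \textbf{ordinary}. A pattern of an ordinary agent $i$ is \textbf{admissible} if $p_i\ge\tau$, or if $p_i<\tau$ and its head $H$ satisfies
\begin{equation}\label{eq:admissible}
H\ne\emptyset,\qquad\text{all items of $H$ precede }\beta,\qquad u_i(H)+u_i(\beta-1)>4/3 .
\end{equation}
\end{definition}

Heads that satisfy \eqref{eq:admissible} contain no conflict, since each of their items costs at least $u_i(\beta-1)$. For a given guess, define the surplus
\[
s(t):=K\ind{t\ge\tau}+L\ind{t\ge\alpha}+K\gamma(t).
\]
The \emph{linear program of the guess} has a variable $x_{iP}\ge0$ for each ordinary agent $i$ and each of her admissible patterns $P$. For every agent $i$, it also has a variable offer $Y_i$ supported on her tiny items. Its constraints are
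\begin{align}
&\sum_Px_{iP}=1,\qquad \sum_Px_{iP}\,u_i(P)+u_i(Y_i)\le1 &&(i\text{ ordinary}),\notag\\
&u_i(F_i)+u_i(Y_i)\le4/3 &&(i\text{ special}),\notag\\
&\sum_{i\text{ special}}F_i[t]+\sum_{i,P}x_{iP}\,P[t]+\sum_iY_i[t]\ge t+s(t) &&(t\in[m]).\label{eq:cover}
\end{align}

\begin{proposition}\label{prop:feasible}
If there is an allocation of makespan at most $1$, then the linear program of some guess is feasible.
\end{proposition}

\begin{proof}
In each bundle of such an allocation, replace every non-tiny item by the owner's landmark of the same cost. This gives configurations $(H_i,M_i,Y_i)$ that contribute at least $t$ in total to every prefix $[t]$. Each reserve agent keeps her configuration and adds her extra offer. Each ordinary agent will keep her configuration. We choose the helpers in two rounds, and all helpers discard their tails.

\emph{First round.} Select $4K$ agents by the key $f_i(4/3-u_i(H_i))$, with threshold $\beta$. For each, put $F_i:=H_i+\{\beta\}$, which costs her at most $4/3$. This adds $4K\ind{t\ge\beta}$ to the prefix count of the heads.

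\emph{Second round.} Call a remaining agent \emph{open} if $H_i$ is empty or contains an item that does not precede $\beta$. Select $2K$ open agents by the key $p_i$, and let $\tau$ be the minimum of $\beta$ and the threshold. If $\tau=\beta$, put $F_i:=H_i$ for the selected agents.

If $\tau<\beta$, exactly $2K$ agents were selected, and each has $p_i\le\tau$. The head of such an agent contains at most one item before $\beta$. Call it $e_i$, and put $e_i:=m+1$ if there is none. If $e_i\le m$, the head contains a second large item, so $u_i(e_i)<2/3$ in either case. Group the selected agents into $K$ pairs $(i,i')$ with $e_i\le e_{i'}$, and put
\[
F_i:=\{e_i,e_{i'}\},\qquad F_{i'}:=\{\tau\}.
\]
These offers cost their owners at most $2u_i(e_i)<4/3$ and at most $1$, respectively. Each pair gains the element $\tau$. It loses at most four head elements, none of them before $\beta$.

\emph{Surplus.} In both cases, the two rounds increase the prefix count of the heads by at least $K\ind{t\ge\tau}$. By \eqref{eq:outside}, a discarded tail satisfies
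\[
M_i[t]\le h\ind{t\ge\alpha},\qquad Y_i[t]\le2h\,\gamma(t)\,u_i(Y_i)\le2h\,\gamma(t).
\]
There are at most $6K$ helpers. Subtracting their tails from \eqref{eq:extra} leaves at least $L\ind{t\ge\alpha}+K\gamma(t)$. This proves \eqref{eq:cover}.

\emph{Admissibility.} Let $i$ be ordinary with $p_i<\tau$. She is not open, because every unselected open agent has $p_i\ge\tau$. She was not selected in the first round either, so $f_i(4/3-u_i(H_i))\ge\beta$. Together these facts give \eqref{eq:admissible}. We may therefore set $x_{iP}=1$ for $P=H_i+M_i$, for every ordinary agent $i$.
\end{proof}

\begin{proposition}\label{prop:round}
From a feasible solution of the linear program of any guess, we can compute in polynomial time an allocation of makespan at most $4/3+3\delta$.
\end{proposition}

\begin{proof}
For an ordinary agent $i$, put $b_i:=\sum_Px_{iP}(1-u_i(P))$, so that $u_i(Y_i)\le b_i$. Attach to each pattern $P$ the tiny offer $\frac{1-u_i(P)}{b_i}Y_i$. If $b_i=0$, then $Y_i=0$ because costs are positive, and we attach the zero offer. The weights $x_{iP}$ now define a distribution on at most $Q$ configurations whose expected tiny part is $Y_i$.

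Apply Lemma~\ref{lem:dichotomy} to each of these distributions and omit options of probability $0$. Put $\rho(t):=\sum_{i:\,p_i\le t}\rho_i$, where the sum is over ordinary agents. An ordinary agent with $p_i<\tau$ has no conflicts and therefore no firm options.

For an option $o=(H,M,Y)$ of agent $i$, define
\[
M_o:=M,\qquad X^1_o:=Y,\qquad
(X^2_o,X^3_o):=\begin{cases}(H,W_i)&\text{if $o$ is firm},\\(0,0)&\text{if $o$ is deferred}.\end{cases}
\]
In both cases the head of $o$ equals $W_i+X^2_o-X^3_o$. Every tail costs at most $4/3$. By \eqref{eq:outside}, Lemma~\ref{lem:round} therefore applies with $g:=\max\{1,\gamma\}$, $\Delta:=3h$ and $n\le13QN$. Note that $96\Delta/\delta=K/4$ and $24\Delta\log_2(2n)\le L$.

Choose options by that lemma and multiply their tiny parts by $1/(1-\delta)$. Every special agent keeps the offer $F_i+Y_i$. We compare the resulting count in a prefix $[t]$ with the left side of \eqref{eq:cover}.

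\emph{Medium parts.} The loss is at most $L$. For $t<\alpha$, no medium part of an ordinary agent meets $[t]$. The loss is thus at most $L\ind{t\ge\alpha}$.

\emph{Tiny parts.} We have $\hat X^1[t]/(1-\delta)\ge\bar X^1[t]-\frac K2g(t)$. If $\gamma(t)=0$, no tiny part of an ordinary agent meets $[t]$. The loss is thus at most $\frac K2\gamma(t)$.

\emph{Heads.} For $t<\tau$, every option has $X^2_o[t]=X^3_o[t]=0$, and there is no loss. For $t\ge\tau$, we have $\bar X^2[t]\le3\rho(t)$ and $\bar X^3[t]\le2\rho(t)$. Lemma~\ref{lem:round} then loses at most $5\delta\rho(t)+\frac K2g(t)$. Lemma~\ref{lem:dichotomy} has gained at least $\rho(t)/24\ge5\delta\rho(t)$. The net loss is thus at most $\frac K2(\ind{t\ge\tau}+\gamma(t))$.

The three losses sum to at most $s(t)$, so the offers still contribute at least $t$ to every prefix $[t]$. Round all tiny parts up by Lemma~\ref{lem:offers}(2). The only fractional offers left are the heads $W_i$ of the chosen deferred options. Since $t$ and all other contributions are integers, Lemma~\ref{lem:greedy} rounds these heads and keeps every prefix count at least $t$.

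By Lemma~\ref{lem:dichotomy}(1) and (2) and the constraint on special agents, every final offer costs its owner at most
\[
\frac{4/3}{1-\delta}+\delta\le\frac43+3\delta .
\]
Lemma~\ref{lem:offers}(1) turns these offers into the required allocation.
\end{proof}

\subsection{The Algorithm}\label{sec:algorithm}

The first step below is the normalization of Aziz et al.\ \cite{ARSW}. It uses the theorem of Hochbaum and Shmoys \cite{HS} that, for fixed $\delta>0$, the optimal makespan on any number of identical machines can be approximated within $1+\delta$ in polynomial time.

\begin{algo}\label{alg:main}
The input is an ordered instance and an integer $h\ge120$. Put $\delta:=1/h$ and $\ell:=\lceil\log_2m\rceil$. If some agent has cost $0$ for every item, give her all items and stop.
\begin{enumerate}
\item Compute $c_i$ with $\mu_i\le c_i\le(1+\delta)\mu_i$, and put $u_i':=u_i/c_i$ for all $i$.
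\item Put $T_0:=\min_iu_i'(1)$. Do the following for $T=T_0,\,(1+\delta)T_0,\,(1+\delta)^2T_0,\dots$, up to and including the first value that is at least $mT_0$.
\begin{enumerate}
\item Take the costs $u_i'/T$, and round those in $[\delta,1]$ down to multiples of $\delta^2$.
\item If some item costs some agent at most $\delta2^{-\ell}$, take the first such item and such an agent. Give her this item and all later ones, and remove them from the instance.
\item If items remain, solve the linear program of every guess for them. If one is feasible, allocate these items by Proposition~\ref{prop:round}.
\end{enumerate}
\item Among the complete allocations found, return one of least makespan with respect to $(u_i')_{i\in[N]}$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:alg}
For every fixed $\varepsilon>0$, there is an $h$ such that Algorithm~\ref{alg:main} runs in polynomial time and returns a $(4/3+\varepsilon)$-approximation of optimal MmS for every ordered instance. With $c_i:=1$ in Step~1, it returns a $(4/3+\varepsilon)$-approximation of the makespan.
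\end{theorem}

\begin{proof}
Let $T^*$ be the optimal makespan for $(u_i')_i$. Some agent must take item $1$, and the agent who defines $T_0$ could take all items. Hence $T_0\le T^*\le mT_0$, and Step~2 tries a value $T$ with $T^*\le T\le(1+\delta)T^*$.

For this $T$, Steps 2(a) and 2(b) preserve both the ordering and the existence of an allocation of makespan at most $1$. They also establish \eqref{eq:prepared}. By Propositions~\ref{prop:feasible} and~\ref{prop:round}, Step 2(c) allocates the remaining items with makespan at most $4/3+3\delta$. The removed items add at most $m\delta2^{-\ell}\le\delta$. Undoing the rounding multiplies each cost by at most $1+\delta$. The output $S$ therefore satisfies
\[
\max_iu_i'(S_i)\le(1+\delta)^2(4/3+4\delta)\,T^* .
\]
For large enough $h$, this proves the claim about the makespan. For optimal MmS, $c_i\ge\mu_i$ gives $T^*\le\lambda^I$, and $c_i\le(1+\delta)\mu_i$ then gives
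\[
u_i(S_i)\le(1+\delta)^3(4/3+4\delta)\,\lambda^I\mu_i\qquad\text{for all }i .
\]
Again the factor is at most $4/3+\varepsilon$ for large enough $h$.

For fixed $h$, the reserve has $R=O(\log(2Nm))$ agents. The number of guesses is at most
\[
Q^{R}\cdot\big((N+1)(m+1)^3\big)^{6K}\cdot(m+1)^2 ,
\]
which is polynomial because $Q$ and $K$ are constants. Each linear program has polynomial size, and $O(\log(2m))$ values of $T$ are tried.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:alg} together give the following.

\begin{corollary}
Assume that $\mathrm{P}\ne\mathrm{NP}$. The infimum of the factors within which optimal MmS for ordered chores can be approximated in polynomial time is exactly $4/3$. The same holds for $R/C_{max}$ when all machines order the jobs identically.
\end{corollary}

\section{Conclusions}

Unless $\mathrm{P}=\mathrm{NP}$, the approximation scheme for optimal MmS cannot be extended to arbitrarily many agents, even if they agree on the ranking of the chores, on their shares and on a partition that attains them. For ordered instances, the threshold is exactly $4/3$. In scheduling terms, a common job order brings the achievable factor below the bound of $3/2$ that applies to general unrelated machines.

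Our algorithm is not practical, since the degree of its running time is very large. It would be interesting to make this degree independent of $\varepsilon$, or to attain $4/3$ itself. The algorithm also needs the common ranking: the usual reduction to ordered instances preserves the shares but not the optimal ratio. A natural next case is that of a bounded number of different rankings.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

For an offer $X$ and a set $J$ of items, write $X(J):=\sum_{j\in J}X_j$. Put $B:=48\Delta/\delta$. A \emph{level} is a maximal interval of items on which $g$ is constant.

\emph{Blocks.} For each $a\in\{1,2,3\}$, cut every level from left to right into \emph{$a$-blocks}. If the next item has $\bar X^a$-mass above $Bg$, it forms a block by itself. Otherwise, the next block is the longest interval within the level that starts at this item and has mass at most $Bg$. Write $g(J)$ for the value of $g$ on a block $J$.

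A block together with the first item of the next block in its level has mass above $Bg$. Suppose that $k\ge1$ blocks of one level meet $[t]$. Then $k-1$ of these extended blocks lie in $[t]$, and each item belongs to at most two of them. Hence $(k-1)Bg$ is at most twice the mass of the level within $[t]$. The values of $g$ on different levels are distinct powers of two, so summing over the levels gives
\begin{equation}\label{eq:blocks}
\sum_{J\text{ an $a$-block meeting }[t]}g(J)\le\frac{2}{B}\bar X^a[t]+2g(t).
\end{equation}

\emph{Rounding.} Let $x_o$ initially be the probability of option $o$. For each $a$ and each $a$-block $J$, call the linear form $\sum_ox_oX^a_o(J)/g(J)$ a \emph{row}. The coefficients of one variable sum to at most $3\Delta$ over all rows.

We proceed in rounds. Let $\mathcal F$ be the set of options with $0<x_o<1$ at the start of a round, and put $f:=|\mathcal F|$ and $\Phi(t):=\sum_{o\in\mathcal F}M_o[t]$. We freeze all variables outside $\mathcal F$ and require the following linear forms to keep their current values.
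\begin{enumerate}
\item The sum of the variables of each agent with an option in $\mathcal F$. Such an agent has at least two options in $\mathcal F$, so there are at most $f/2$ of these forms.
\item Each row whose coefficients on $\mathcal F$ sum to more than $24\Delta$. There are at most $f/8$ such rows.
\item The form $\sum_ox_oM_o[t]$ for each \emph{checkpoint} $t$. For every positive multiple $v$ of $8\Delta$ with $v\le\Phi(m)$, the first $t$ with $\Phi(t)\ge v$ is a checkpoint. Since $\Phi(m)\le\Delta f$, there are at most $f/8$ checkpoints.
\end{enumerate}
These at most $3f/4$ equations define a non-empty polytope in $[0,1]^{\mathcal F}$. We move to one of its vertices, which has at most $3f/4$ fractional coordinates. After at most $1+\log_{4/3}n\le3\log_2(2n)$ rounds, the vector $x$ is integral and chooses one option per agent. All coefficients are determined by the input, so by Cramer's rule each round adds only polynomially many bits to a common denominator of $x$. The procedure therefore runs in polynomial time.

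\emph{Error in $M$.} Fix a round and an item $t$. Let $t'$ be the last checkpoint that is at most $t$, or $0$ if there is none, with $\Phi(0)=0$. Then $\Phi(t)-\Phi(t')<8\Delta$. The count in $[t']$ is preserved and each variable moves by at most $1$, so the count in $[t]$ changes by less than $8\Delta$. Summing over the rounds gives the bound $24\Delta\log_2(2n)$.

\emph{Error in $X^a$.} A row keeps its value until its coefficients on $\mathcal F$ sum to at most $24\Delta$. From then on only those variables can move, so the row changes by at most $24\Delta$ in total. Hence
\[
\big|\hat X^a(J)-\bar X^a(J)\big|\le24\Delta\,g(J)\qquad\text{for every $a$-block }J .
\]
At most one $a$-block $J$ meets $[t]$ without being contained in it. It has more than one item, so $\bar X^a(J)\le Bg(J)$, and $g(J)=g(t)$. Both $\hat X^a(J\cap[t])$ and $\bar X^a(J\cap[t])$ therefore lie between $0$ and $(B+24\Delta)g(J)$. With \eqref{eq:blocks}, we obtain
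\[
\big|\hat X^a[t]-\bar X^a[t]\big|\le24\Delta\Big(\frac2B\bar X^a[t]+2g(t)\Big)+Bg(t)\le\delta\bar X^a[t]+\frac{96\Delta}{\delta}\,g(t).
\]
This completes the proof.\hfill$\Box$

\end{document}
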